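# Sealed Convolution: A Resolution-Independent Gap for Exact In-Place Evaluation of Lossy, Shape-Preserving Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In-place convolution overwrites its input but keeps a *gap* of slack memory. On a shape-preserving layer (unit stride, same padding, equal channel counts), every traversal order needs a gap proportional to the shorter side of the feature map. We ask whether programs other than traversals must pay this cost too, and give three answers.

1. If the kernel is a black box, and the numbers of pixels and kernel calls are below the birthday bound for the pixel width, no program saves more than one bit over the best traversal.
2. If a shape-preserving layer is *lossy*, meaning that some block of outputs never occurs, *sealed convolution* evaluates it bit for bit on every input, in linear time, with a constant gap plus index registers. An int8 layer is lossy as soon as one filter has no weight carrying more than half its squared norm. If one channel is clipped at mid-range input, a table-free version needs $O(k^4C^2)$ bytes for a $k\times k$ kernel and $C$ channels.
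3. If regular syndrome decoding is exponentially hard, an explicit lossless nonlinear $3\times3$ kernel needs an $\Omega(n)$ gap on $n\times n$ inputs, whatever the running time.

The second construction also proves the conjecture of Toffoli, Capobianco and Mentrasti that non-surjective cellular automata are lattice gases in every dimension. Its constants are large, and we claim no saving at microcontroller resolutions.

## 1. Introduction

A microcontroller reserves its activation memory before it sees an input. A saving therefore counts only if it holds for every input, and it is easiest to adopt if it changes no output bit. In-place convolution meets both conditions. The herringbone traversal of Gural and Murmann [2] and the Right In-Place (RiP) layout of Busoye, Busoye and Eigbe [1] reuse an input's memory once its last reader has been computed.

Some slack remains. For a same-padded $3\times3$ layer with $C$ input and output channels on an $n\times n$ grid, RiP needs a gap of $(n+1)C$ scalars. No other order does much better. At some moment a frontier crosses the grid, and along it both the old and the new pixels are alive.

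That argument assumes that memory holds input pixels and output pixels. A program could store something else: it could re-encode data, recompute it, or hide one value inside another. We ask whether the gap survives this freedom. The answer depends on whether the layer destroys information. A layer that does has fewer possible outputs than its output tensor can represent, and the unused capacity can hold the frontier.

**Contributions.** We show that, for wide pixels, traversals are optimal among black-box programs (Theorem 2). In that model RiP is within a constant number of pixels of optimal on shape-preserving layers, including those with rectangular kernels (Corollary 3). We then open the kernel and remove the dependence on resolution for every lossy shape-preserving layer (Theorem 6). We give a test for lossiness on int8 weights (Lemma 8) and a table-free construction for layers with a clipped channel (Theorem 9). Finally, under a decoding assumption, we show that the lossiness hypothesis cannot be dropped (Theorem 12).

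## 2. Related Work

Table 1 places our bounds next to the existing ones.

**Spatial in-place convolution.** Herringbone is optimal among traversals for valid padding, unit stride, unit dilation and odd square kernels [2]. Busoye et al. [1] correct its closed form and compute the minimum gap of the row-major layout for general parameters. Neither paper bounds programs that re-encode their data.

**Activation compression.** Sparse activations can be stored losslessly in less space [3, 4]. The saving depends on the input, so it does not by itself reduce a static allocation.

**Cellular automata.** A shape-preserving layer is one step of a cellular automaton. The closest earlier work is by Toffoli, Capobianco and Mentrasti [5], and the idea of carrying boundary data in the capacity freed by information loss is theirs. They use it to rewrite every non-surjective one-dimensional automaton as a *lattice gas*: finitely many layers of block operations with no scratch variables. They treat one two-dimensional example and conjecture the general case. Capobianco [6] proves that the loss exceeds the boundary in every dimension, a count that goes back to Moore [7]. We add a construction that works in every dimension, and an explicit code for convolution. Kari, Salo and Worsch [8] study in-place sweeps in one dimension.

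**In-place complexity.** Cook et al. [9], following [10], invert in-place permutations by searching the configuration graph backwards. They deduce, under cryptographic assumptions, that some circuits of locality four cannot be evaluated in place. Section 5 applies their search to one fixed two-dimensional kernel. Applebaum, Ishai and Kushilevitz [11] built one-way cellular automata from decoding problems; we also need the map to lose almost no information. Theorem 2 adapts random-oracle pebbling arguments [12, 13]. It avoids any loss per stored value, which would swamp the gap. Theorem 9 draws on compress-or-random arguments [14] and on in-place algorithms that gain room by compressing their own data [15].

**Table 1.** Gap for a shape-preserving $3\times3$ layer on an $n\times n$ grid, ignoring $O(\log n)$ bits.

| Method or bound | Gap in pixels | Restrictions |
|---|---|---|
| Dual buffer | $n^2$ | none |
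| RiP [1] | $n+1$ | none |
| **Sealed, with tables** | independent of $n$ | lossy layer |
| **Sealed, table-free** | $O(C)$ | int8, one clipped channel |
| **Lower bound** | $n-1$ | black-box kernel, wide pixels |
| **Lower bound** | $\Omega(n)$ | one lossless kernel, decoding assumption |

## 3. The Gap of a Black-Box Kernel

### 3.1 Layers and Programs

A layer $F$ applies a kernel $f$ to each receptive field, or *patch*. The kernel includes bias, requantization and activation. Input and output pixels have $b_{in}$ and $b_{out}$ bits. The pad value is an ordinary pixel value and is not stored. There are $N$ output pixels, and each reads at least one real input pixel.

A layer is *shape-preserving* if it has unit stride, $b_{in}=b_{out}=b$, and a $(2p_h+1)\times(2p_w+1)$ window with padding $p_h,p_w\ge1$. An *in-place program* for it is a deterministic RAM program that turns an $H\times W$ row-major array $x$ into $F(x)$. Its code and constants are read-only and independent of $H$ and $W$. Each step rewrites $O(1)$ words of $O(\log HW)$ bits. Its *gap* is the number of writable bits outside the array, registers included.

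On such a layer RiP uses $p_hW+p_w$ pixels of slack. We use it in an equivalent form: each output waits $p_hW+p_w$ steps in a queue and then overwrites the input at its own position. In this form it runs on any rectangle, by rows or by columns, provided the surrounding pixels can be read.

For any layer, let $\mathrm{Live}(U)$ be the set of real input pixels read by a set $U$ of outputs. Define

$$\mathrm{cost}(U)=b_{out}(N-|U|)+b_{in}|\mathrm{Live}(U)|,\qquad \mathcal W_{trav}=\min_{\text{orders}}\ \max_{0\le t\le N}\mathrm{cost}(U_t),$$

where $U_t$ is the set of outputs left after the first $t$. This is the workspace of the best traversal when patches are gathered first.

### 3.2 The Lower Bound

**Definition 1 (Black-box program).** A black-box program with $S$ bits has at most $2^S$ states, and its initial state is a function of $x$. Each state specifies either a final output or a patch on which to call $f$. The next state is a function of the current state and the answer. These functions are arbitrary but do not depend on $f$.

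The model allows any data movement, encoding and recomputation. It excludes programs that use the weights, for example to store partial sums.

**Theorem 2 (Traversals are black-box optimal).** Suppose a black-box program with $S$ bits is correct for every $f$ and $x$ and makes at most $T$ calls. If $N^2\le2^{b_{in}-1}$ and $T^2\le2^{b_{out}-1}$, then

$$S\ge\mathcal W_{trav}-1 .$$

Conversely, $\mathcal W_{trav}+\lceil\log_2(N+1)\rceil$ bits and $N$ calls suffice.

*Proof.* For the converse, follow the best order and store $t$, the finished outputs and the live inputs. For the lower bound, draw $f$ and $x$ uniformly and independently. Let $P_v$ be the patch of output $v$.

*A good event.* Two given outputs have equal patches with probability at most $2^{-b_{in}}$. By the union bound, the $P_v$ are all distinct with probability at least $3/4$. Likewise, with probability at least $3/4$, distinct patches called during the run receive distinct answers. Let $G$ be the event that both hold, so $\Pr G\ge1/2$.

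*An expensive state.* Every $P_v$ is called. Otherwise changing $f(P_v)$ would change the correct output without changing the run. On $G$, order the outputs by the *last* call to their patch. By the definition of $\mathcal W_{trav}$, the run visits a state at which the set $U$ of outputs whose patches will still be called has $\mathrm{cost}(U)\ge\mathcal W_{trav}$. Call such a state a witness.

*Reading the transcript.* Fix a state $\omega$ and run from it for at most $T$ calls. If the run halts, it gives a transcript and an output $y$, both independent of $x$. Let $U'$ be the set of $v$ for which $y_v$ is an answer in the transcript. For $v\in U'$, let $Q_v$ be the first patch with that answer.

Suppose $G$ holds and $\omega$ is a witness. Then $y=F(x)$, and since answers are distinct, $U'=U$. Hence:

- (a) $\mathrm{cost}(U')\ge\mathcal W_{trav}$;
- (b) $P_v=Q_v$ for every $v\in U'$;
- (c) the patches $P_v$ with $v\notin U'$ are distinct, are absent from the transcript, and satisfy $f(P_v)=y_v$.

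*Counting.* Condition on a transcript satisfying (a). Event (b) prescribes $x$ on $\mathrm{Live}(U')$, so it has probability at most $2^{-b_{in}|\mathrm{Live}(U')|}$. Given $x$ as well, $f$ is still uniform outside the transcript, so (c) has probability at most $2^{-b_{out}(N-|U'|)}$. Thus the probability that $G$ holds and $\omega$ is a witness is at most $2^{-\mathcal W_{trav}}$. Summing over $\omega$ gives $1/2\le2^{S-\mathcal W_{trav}}$. ∎

**Corollary 3 (RiP is near-optimal).** For a shape-preserving layer with $H>p_h$ and $W>p_w$, under the conditions of Theorem 2,

$$S-bHW\ \ge\ b\big(\min(p_hW,\,p_wH)-p_hp_w\big)-1 .$$

The slack of RiP, in its better orientation, exceeds this by at most $p_hp_w+\max(p_h,p_w)$ pixels and one bit.

*Proof.* Here $\mathrm{cost}(U)=bHW+b|B|$, where $B=\mathrm{Live}(U)\setminus U$. We use the standard row-and-column argument for grids. Call a row heavy if it has at least $p_w$ processed pixels, and a column heavy if it has at least $p_h$. Stop the traversal when all rows or all columns first become heavy.

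Suppose all rows are heavy. One step earlier some column was not heavy, so that column now has at most $p_h$ processed pixels. Hence at most $p_h$ rows are complete.

Each other row contains at least $p_w$ pixels of $B$. This is clear if all its processed pixels are within distance $p_w$ of an unprocessed pixel of the row. Otherwise the row has processed pixels at each distance $1,\dots,p_w$ from its unprocessed set. So $|B|\ge p_w(H-p_h)$. If all columns are heavy, the same argument gives $|B|\ge p_h(W-p_w)$. ∎

## 4. Sealed Convolution

We now let the program depend on the kernel. Throughout this section the layer is shape-preserving with a $k\times k$ window, $k=2p+1$. Rectangular and dilated kernels fit inside such a window.

An *orphan* is an $\ell\times\ell$ block of pixels that $f$ produces from no $(\ell+2p)\times(\ell+2p)$ input block. The layer is *lossy* if it has an orphan, and *lossless* otherwise. The terms describe the function; all our programs compute that function exactly.

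### 4.1 Seals and Execution

Fix $m\ge p$. If $\min(H,W)<m$, RiP along the shorter side needs only $O(pm)$ pixels. Otherwise cut the grid into rows and columns of rectangular *tiles*, with sides in $[m,2m)$.

The *rim* of a tile is its outermost $p$ layers of pixels. Its *halo* is the $p$ layers around it, including any padding. For an $h\times h'$ tile, the rim has at most $2p(h+h')$ pixels and the halo has $2p(h+h')+4p^2$.

**Definition 4 (Seal).** A seal encodes the input on a tile and its halo as $hh'$ pixels, from which one can decode both the input on the rim and the output on the whole tile.

**Lemma 5 (Two passes).** Given a seal for every tile shape, the following procedure turns $x$ into $F(x)$.

1. For each tile in raster order, gather the input on its halo and replace the tile by its seal.
2. Replace each seal by the output it encodes.

*Proof.* A halo pixel is padding, lies in a later tile, or lies in an earlier tile. A later tile still holds its input. In an earlier tile the pixel belongs to the rim, so it can be decoded from that tile's seal. Every seal is therefore formed from the true input, and the second pass writes the true output. ∎

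### 4.2 Every Lossy Layer Has a Seal

**Theorem 6 (Constant gap).** Every lossy shape-preserving layer has an in-place program with running time $O_f(HW)$ and a gap of $O_f(1)+O(\log HW)$ bits.

*Proof.* Take an $\ell\times\ell$ orphan, and put $\eta=2^{-b\ell^2}$ and $m=16pb\ell^2/\eta$. A tile contains at least $hh'/(4\ell^2)$ disjoint $\ell\times\ell$ blocks, and its output avoids the orphan on each. The number of possible outputs is therefore at most

$$2^{bhh'}(1-\eta)^{hh'/(4\ell^2)}\le2^{bhh'-\eta hh'/(4\ell^2)} .$$

The rim has at most $2pb(h+h')\le4pbhh'/m=\eta hh'/(4\ell^2)$ bits. So at most $2^{bhh'}$ pairs (rim, output) occur, and any numbering of them is a seal.

There are finitely many tile shapes, so the encoders and decoders are fixed read-only tables. Lemma 5 then needs scratch for a constant number of tiles, and constant time per tile. ∎

The proof does not depend on the dimension. Call a transformation of $\Sigma^{\mathbb Z^d}$ a *block map* if it cuts $\mathbb Z^d$ into a regular array of translates of a cube $Q$ and applies one function $\Sigma^Q\to\Sigma^Q$ to each.

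**Corollary 7 (Lattice-gas conjecture of [5]).** Every non-surjective cellular automaton on $\Sigma^{\mathbb Z^d}$ is a composition of $3^d+1$ block maps over the same alphabet $\Sigma$.

*Proof.* By compactness, a non-surjective automaton has a finite orphan [5, Lemma 2], which we take to be a cube of side $\ell$. Let $p$ be the radius. On a cubic tile of side $m$, the possible outputs form at most a fraction $(1-|\Sigma|^{-\ell^d})^{\lfloor m/\ell\rfloor^d}$ of all patterns. There are at most $|\Sigma|^{2dpm^{d-1}}$ rims. Hence a seal exists for large $m$.

Color the tiles by their coordinates modulo 3, and take the $3^d$ colors in turn. The cubes of $3^d$ tiles centered on tiles of one color partition $\mathbb Z^d$. In each cube, seal the central tile and leave the others unchanged. The colors determine which neighbors are already sealed, so this is a block map, defined arbitrarily on invalid seals. A last block map decodes every tile. Correctness follows as in Lemma 5. ∎

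### 4.3 Which Quantized Layers Are Lossy

Write int8 values as $0,\dots,255$. A channel with scaled weights $a_j$ and offset $c$ forms $Z=c+\sum_ja_jX_j$ from the patch $X$. It outputs an integer $Y\in[0,255]$ with

$$|Y-\mathrm{clamp}_{[0,255]}(Z)|<1 .$$

This allows any rounding direction. If an activation restricts $Y$ to a smaller range, some value never occurs and the layer is lossy at once.

**Lemma 8 (Weight test).** If some channel of this form has $\max_ja_j^2\le\frac12\sum_ja_j^2$, the layer is lossy.

*Proof.* By the balance theorem [16], if a cellular automaton has no orphan, its local rule takes every value equally often. So suppose, for a contradiction, that $Y$ is uniform when $X$ is. Let $E$ be the event $Z\notin[0,255]$. On $E$ we have $Y\in\{0,255\}$, so $\Pr E\le1/128$. Off $E$ we have $|Y-Z|<1$.

*The weights are small.* Let $\nu^2=5461.25$ be the variance of a uniform byte, and let $V=\mathbb E(Z-127.5)^2$. The variables $X_j-127.5$ are independent and symmetric, with kurtosis below 3. Hence $\mathbb E(Z-127.5)^4\le3V^2$. Minkowski's inequality off $E$ and Cauchy–Schwarz on $E$ give

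$$V\le(\nu+1)^2+\sqrt{3/128}\;V .$$

Since $\nu^2\sum_ja_j^2\le V$, we get $\sum_ja_j^2<1.22$, and so every $a_j^2<0.61$.

*A Fourier coefficient is small.* Put $\theta=2\pi/256$. Since $\mathbb E\exp(i\theta Y)=0$,

$$|\mathbb E\exp(i\theta Z)|\le\theta+2\Pr E<0.041 .$$

*The same coefficient is large.* The function

$$\psi(u)=\log\frac{\sin\pi\sqrt u}{\pi\sqrt u}=\sum_{r\ge1}\log(1-u/r^2)$$

is concave on $[0,1)$ with $\psi(0)=0$. So $\psi(u)\ge u\,\psi(0.61)/0.61$ on $[0,0.61]$. Also $1/4<\exp\psi(0.61)<1$. Therefore

$$|\mathbb E\exp(i\theta Z)|=\prod_{a_j\ne0}\left|\frac{\sin\pi a_j}{256\sin(\pi a_j/256)}\right|\ge\exp\sum_j\psi(a_j^2)\ge\exp\big(2\psi(0.61)\big)>\frac1{16},$$

a contradiction. ∎

### 4.4 A Seal Without Tables

The tables of Theorem 6 can be enormous. One ReLU channel can replace them.

Let pixels consist of $C$ bytes, and let one channel output $\varphi(w\cdot P)$ on the patch $P$. Put $\mu=127.5\sum_jw_j$. The channel is *clipped* if $\varphi$ takes a single value $\zeta$ on all arguments at most $\mu$. A ReLU channel is clipped whenever its pre-activation on the constant mid-range input is non-positive. One dot product decides this.

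**Theorem 9 (Table-free seal).** A shape-preserving int8 layer with a clipped channel has an in-place program with a gap of $O(k^4C^2)$ bytes plus $O(\log HW)$ bits. It uses no additional tables, calls the kernel once per output pixel, and performs $O(HWC)$ further arithmetic operations. The implied constants are absolute.

*Proof.* Take $m=80pk^2C$. If many patches of a tile are clipped, we compress its output. If few are, we compress its input.

*Virtual bits.* To *flip* a patch, replace every byte $s$ by $255-s$. This sends $w\cdot P$ to $2\mu-w\cdot P$. Call $P$ *low* if $w\cdot P<\mu$, or if $w\cdot P=\mu$ and its first byte is below 128. Exactly one of $P$ and its flip is low. So every patch carries a *virtual bit*, 0 if low and 1 otherwise, which can be set by flipping. A low patch outputs $\zeta$ in the clipped channel.

*Probes.* Place $J+1=\lfloor h/k\rfloor\lfloor h'/k\rfloor$ disjoint patches inside the tile. Reserve one byte of the last as a *flag*. The other $J$ are *probes*. The *center byte* of a probe is the clipped channel's position in its central pixel. The *mask* is the string of the probes' virtual bits in the input. Let $L$ be its number of zeros.

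*The mask code.* We use a Golomb code [17]. Append a 0 to the mask and parse it into the words $1111$ and $1^i0$, for $0\le i\le3$. Encode the first as 0, and the others as 1 followed by two bits for $i$. The decoder stops after $J+1$ mask bits, so the code $R$ needs no length field. Its length satisfies

$$|R|\le3(L+1)+\frac{J-L}4=\frac J4+\frac{11L}4+3 .$$

*Case $L\ge J/8$.* Copy the rim to scratch and run RiP on the tile. The $L$ low probes now have center byte $\zeta$. Overwrite the $J$ center bytes with $R$, then the other $J-L$ center bytes, then a payload. The payload is the saved rim and the current value of the flag byte. Set the flag to 0. The room for the payload is

$$8L-|R|\ \ge\ \frac{21L}4-\frac J4-3\ \ge\ \frac{13J}{32}-3\quad\text{bits}.$$

The decoder reads the rim from the payload. It obtains the output by restoring the center bytes and the flag byte.

*Case $L<J/8$.* Flip probes so that their virtual bits spell $R$ followed by a payload. The payload is the halo and the current value of the flag byte. Set the flag to 1. The room for the payload is

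$$J-|R|\ \ge\ \frac{3J}4-\frac{11J}{32}-3\ =\ \frac{13J}{32}-3\quad\text{bits}.$$

The decoder reads the virtual bits and recovers the mask. A probe was flipped exactly when its virtual bit differs from its mask bit. Every input byte of the tile, including the rim, can thus be read. To obtain the output, copy the halo to scratch, restore the input and run RiP on the tile.

*The payload fits.* In both cases it suffices that

$$\tfrac{13}{32}(J+1)\ \ge\ 8C\big(2p(h+h')+4p^2\big)+12 .$$

Put $\Lambda=hh'/k^2\ge240^2$. Since $k/m\le1/240$, the left side is at least $\frac{13}{32}\left(\frac{239}{240}\right)^2\Lambda>0.402\Lambda$. Since $p/m\le1/720$, the first term on the right is at most

$$\frac{32Cp}{m}\Big(1+\frac pm\Big)hh'<0.401\Lambda .$$

The difference exceeds $0.001\Lambda>12$.

*Workspace and time.* The scratch holds a constant number of halos, rims, masks and center-byte arrays, and one RiP queue. That is $O(pmC+m^2/k^2)=O(k^4C^2)$ bytes. RiP runs once on each tile. The probes are disjoint, so all other encoding or decoding work costs $O(hh'C)$ operations. Each seal is decoded at most nine times. Lemma 5 completes the proof. ∎

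**Remark 10 (The factor $C^2$).** The program opens one filter and treats the rest as a black box. For such programs the quadratic dependence on $C$ is necessary.

Let the opened filter be zero, so that $b_{in}=8C$ and effectively $b_{out}=8C-8$. Assume the conditions of Theorem 2 and $\min(H,W)>C^2/4$. After $t=\lfloor C/2\rfloor^2$ steps of any traversal, the processed pixels meet at least $\sqrt t$ rows or at least $\sqrt t$ columns. None of these is complete, so at least $\sqrt t$ processed pixels are live. Theorem 2 gives a gap of at least $8C\sqrt t-8t-1=8\lfloor C^2/4\rfloor-1$ bits.

## 5. A Lossless Layer That Needs Its Gap

Let $g:\mathbb F_2^2\to\mathbb F_2^4$ be the one-hot encoding, applied blockwise to $e\in(\mathbb F_2^2)^n$. An instance of *regular syndrome decoding* [18] is a pair $(A,Ag(e))$, with $A\in\mathbb F_2^{2n\times4n}$ and $e$ uniform and independent. The task is to find any $e'$ with $Ag(e')=Ag(e)$. To our knowledge, all algorithms for these parameters take exponential time; see [19] for an analysis of attacks.

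**Assumption.** For some $\kappa>0$, no randomized algorithm running in time $2^{\kappa n}$ solves this problem with probability at least $1/2$ for infinitely many $n$.

### 5.1 The Kernel

A pixel has 28 bits, divided into $u,a\in\mathbb F_2^2$, $q^\pm\in\mathbb F_2^4$ and $K^\pm\in\mathbb F_2^{2\times4}$. The grid is $1\le i,j\le n$, with zero padding. The $3\times3$ kernel copies $K^\pm$ and outputs

$$\begin{aligned}
\hat u_{i,j}&=u_{i+1,j}+a_{i,j},\\
\hat q^\pm_{i,j}&=q^\pm_{i,j}+q^\pm_{i-1,j\mp1}+g(u_{i,j}+a_{i-1,j}),\\
\hat a_{i,j}&=a_{i,j}+a_{i-1,j}+K^+_{i,j}q^+_{i,j}+K^-_{i,j}q^-_{i,j}.
\end{aligned}$$

Let $e$ be the first row of $u$. Write the output as $y=(y^\circ,z)$, where $z$ is the last row of $\hat u$.

**Lemma 11 (The last row is a syndrome).** The map $x\mapsto(e,y^\circ)$ is a bijection, and

$$z=A(y^\circ)\,g(e)+\tau(y^\circ),$$

where $\tau$ is computable in polynomial time. The $(j,j')$ block of $A(y^\circ)$ is $K^+_{j-j'+1,j}$ if $j>j'$, $K^-_{j'-j+1,j}$ if $j<j'$, and $K^+_{1,j}+K^-_{1,j}$ if $j=j'$. In particular, the layer is lossless.

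*Proof.* The argument of $g$ is $e_j$ in row 1. In row $i>1$ it is $\hat u_{i-1,j}$, which is part of $y^\circ$. Given any $(e,y^\circ)$, the equations therefore determine row $i$ of $q^\pm$, then row $i$ of $a$, and then, for $i<n$, row $i+1$ of $u$. Each equation for $y^\circ$ is used exactly once, so the map is a bijection. Every block of side less than $n$ then occurs in an output, so there is no orphan.

Unrolling the second equation shows that $q^\pm_{i,j}$ is a function of $y^\circ$ plus $g(e_{j\mp(i-1)})$. The latter term is absent when its index is out of range. Finally,

$$z_j=a_{n,j}=\sum_i\big(\hat a_{i,j}+K^+_{i,j}q^+_{i,j}+K^-_{i,j}q^-_{i,j}\big),$$

and substitution gives the stated blocks. ∎

### 5.2 The Bound

**Theorem 12 (Conditional lower bound).** If this layer has an in-place program with a gap of $s$ bits, then regular syndrome decoding can be solved with probability at least $1/2$ in time $2^s\,\mathrm{poly}(n)$. This holds whatever the program's running time. Under the Assumption, the minimum gap is therefore $\Theta(n)$.

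*Proof.* We may take $s\le2n$, since otherwise exhaustive search is fast enough.

*Embedding.* Distinct blocks of $A(y^\circ)$ use distinct entries of $K^\pm$, so $A(y^\circ)$ is uniform when $y^\circ$ is. Given $(A,Ag(e))$, sample $y^\circ$ uniformly subject to $A(y^\circ)=A$, and set $z=Ag(e)+\tau(y^\circ)$. By Lemma 11, $y$ is distributed as $F(x)$ for uniform $x$. Its preimages correspond one to one to the solutions of the instance.

*Backward search.* As in [9], let $V(y)$ be the number of memory configurations from which the program halts with output $y$. They form a forest rooted at no more than $2^s$ halting configurations. The predecessors of a configuration can be listed in polynomial time, by trying every change to $O(1)$ words. So the forest can be searched in time $(2^s+V(y))\,\mathrm{poly}(n)$. The initial configurations in it are exactly the preimages of $y$.

*The forest is usually small.* Let $M=2^{28n^2}$ be the number of arrays. Since $\sum_yV(y)\le2^sM$, at most $M/32$ outputs have $V(y)>2^{s+5}$.

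Each $e'\ne e$ is a solution with probability $4^{-n}$, so the expected number of preimages of $y$ is below 2. It exceeds 8 with probability at most $1/4$. An output with at most 8 preimages has probability at most $8/M$. Those among them with $V(y)>2^{s+5}$ thus have total probability at most $1/4$. A search stopped after $2^{s+5}$ configurations therefore succeeds with probability at least $1/2$.

*The gap.* If $s\le\kappa n/2$ for infinitely many $n$, pad the gap to $\lfloor\kappa n/2\rfloor$ bits. The resulting algorithm contradicts the Assumption. RiP supplies the $O(n)$ upper bound. ∎

The separation is sensitive to a single table entry. Change this kernel on one patch and it is no longer balanced. It is then lossy, and Theorem 6 gives it a constant gap.

## 6. Results

The following figures are evaluations of the bounds above. We ran no experiments.

**At deployed sizes.** VGG-16's `conv1_2` has $C=64$, $k=3$ and a $224\times224$ grid. Its RiP gap is 14,400 B [1]. By Corollary 3, every black-box program making at most $2^{255}$ kernel calls needs at least 14,272 B, less one bit. No scheduling or encoding built around a black-box kernel can reduce RiP's gap on this layer by more than 0.9%.

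**At large sizes.** For $k=3$, Theorem 9 uses tiles of side at least $720C$, and the mask alone occupies about $7{,}200C^2$ bytes. The construction cannot beat RiP below widths of about $7{,}200C$. Its gap then stays fixed apart from index registers, while that of every traversal grows linearly.

These statements are consistent. Theorem 2 requires one program to serve every kernel, whereas Section 4 chooses the program after the kernel.

## 7. Conclusion

On shape-preserving layers, the row-sized gap is necessary for black-box kernels with wide pixels and, under a decoding assumption, for one lossless kernel. It is unnecessary for every lossy layer, including every int8 layer with a filter that no single weight dominates. When a channel is clipped, a run-length code and a byte flip suffice.

Our table-free seal extracts less than one bit per patch, and Remark 10 shows that opening one filter cannot in general avoid a $C^2$ gap. It remains open whether an efficient seal that uses all $C$ filters can reach $O(C)$ bytes on trained layers, which could bring the saving to practical resolutions.
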